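# The Minimax Regret of Online Social Welfare Function-based Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner hands out $k$ resources to $n$ individuals in each of $T$ rounds and learns their mean utilities only by serving them. Each round's allocation is scored by a social welfare function (SWF) that is monotone, concave and $L$-Lipschitz in the $\ell_\infty$ norm. Pardeshi, Foubert and Singh (2026) proved a regret bound of $\tilde O(L(n+\sqrt{nkT}))$ for this problem. We show that, for means in $[0,1]$ and all $n$, $k$ and $T$, the minimax regret is
$$\Theta\Big(L\min\Big\{(1-k/n)\,T,\ \sqrt{T\log(2k)}\Big\}\Big),$$
with universal constants. Thus the factor $\sqrt{nk}$ can be replaced by $\sqrt{\log(2k)}$, and no logarithm of $n$ or $T$ remains. We also determine the optimal dependence on the failure probability. The upper bound comes from a new algorithm that controls the loss of every single round. The lower bound already holds for egalitarian welfare on at most $2k$ individuals with Bernoulli utilities.

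## 1 Introduction

A clinic with a few daily appointments, or a school with a few tutors, must keep deciding whom to serve while it is still learning who benefits. Pardeshi, Foubert and Singh (2026), henceforth PFS, model this as a bandit problem in which an SWF aggregates the ex-ante utilities of the population in each round. Their main regret theorem (Theorem 5.2) states that the optimistic algorithm SWF-UCB satisfies, with probability $1-\delta$ and for all $T$,
$$R(T)\lesssim L\sqrt{\log\log T+\log(2n/\delta)}\,\Big(n\log(2n/\delta)+\sqrt{nkT}\Big).\tag{1}$$

For means in $[0,1]$, this improves on the trivial bound $LT$ only after about $nk$ rounds. PFS pair it with an $\Omega(\sqrt{nkT})$ lower bound for the sum of utilities. That SWF has $L=n$, so the lower bound does not show that (1) is tight at a given Lipschitz constant. They also leave the exact dependence on $k$ open.

We show that the population size can be removed from the bound. An optimistic allocation may badly overestimate one individual's utility, but this cannot happen often for the same individual. An *average* of optimistic allocations is therefore accurate in all coordinates at once, and by concavity its welfare is nearly optimal. The difficulty is to collect the necessary data while playing only nearly optimal allocations.

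The paper has four contributions. First, we build nested confidence boxes whose widths do not depend on $n$ (Theorem 4.1). Second, we give an algorithm with regret $O(L\sqrt{T\log(2k/\delta)})$ and a guarantee for each round (Theorem 5.1), together with a time-uniform version that compares directly with (1) (Corollary 5.2). Third, we prove a matching lower bound, which determines the minimax regret up to constants (Theorem 5.3 and Corollary 5.4). Fourth, we show that SWF-UCB can incur regret $\Omega(\sqrt{nT})$ under a permitted tie-breaking rule, so a sharper analysis of that algorithm as stated would not suffice (Proposition 5.5).

## 2 Related Work

The model, and the lifting of individual confidence sequences to welfare, are due to PFS. We know of no earlier improvement of (1).

**Bandits with nonlinear rewards.** Agrawal and Devanur (2014) combine optimism with Jensen's inequality to maximize a concave Lipschitz function of the time-averaged outcome. We use the same combination. Their bound grows as the square root of the number of arms, and their objective does not charge for individual rounds. Wang and Chen (2017) study semi-bandits under smoothness conditions weighted by observation probabilities, including an $\ell_\infty$ version. Merlis and Mannor (2019) remove the polynomial dependence on the batch size for a class of smooth rewards, while the polynomial dependence on the number of arms remains.

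**Averaging and conservative exploration.** Querying the running average of an online learner's iterates is an idea of Nesterov and Shikhman (2015) and Cutkosky (2019). Combining exploration with a safe baseline appears in conservative and safe bandits (Wu et al., 2016; Khezeli and Bitar, 2020). Liu et al. (2024) study guarantees that hold in every round. Our algorithm draws on these ideas and on the logarithmic barrier (Boyd and Vandenberghe, 2004, Chapter 11).

**Confidence bounds.** Our radii have the horizon-dependent form used in MOSS (Audibert and Bubeck, 2009). Their validity follows from a standard exponential supermartingale argument, as in Howard et al. (2020).

**Welfare objectives in bandits.** Barman et al. (2023) and Sarkar et al. (2026) aggregate welfare across rounds. Harada et al. (2025) study max-min fairness of cumulative utilities. These objectives differ from the per-round population welfare considered here.

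## 3 Problem setup

There are $n$ individuals and $1\le k\le n$ resources per round. In round $t$ the learner chooses
$$p_t\in\mathcal P_k=\{p\in[0,1]^n:\|p\|_1=k\}.$$
It draws a $k$-set $S_t$ with marginals $p_t$, for example by dependent rounding (Gandhi et al., 2006), and observes $u_{t,i}\sim\mathcal D_i$ for $i\in S_t$. The utilities of round $t$ are independent of the past and of $S_t$. Each $\mathcal D_i$ is 1-sub-Gaussian with mean $\mu_i\ge0$.

We assume $\mu_i\in[a_i,a_i+1]$ for known $a_i\ge0$. The main case is $\mu\in[0,1]^n$, and Corollary 5.2 removes the assumption.

The known SWF $M:\mathbb R_+^n\to\mathbb R$ satisfies the three assumptions of PFS:

- **(A1)** $M$ is nondecreasing in each coordinate.
- **(A2)** $M$ is concave.
- **(A3)** $|M(v)-M(v')|\le L\|v-v'\|_\infty$ for all $v,v'$, where $L>0$.

Vector inequalities, minima and the product $\odot$ are coordinatewise. Applying (A1) and (A3) to $\min\{v,v'\}$ gives, for $c\ge 0$,
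$$v'\ge v-c\mathbf 1\quad\Longrightarrow\quad M(v')\ge M(v)-Lc.\tag{2}$$
The optimal welfare, the loss of round $t$ and the regret are
$$W^*=\max_{p\in\mathcal P_k}M(\mu\odot p),\qquad r_t=W^*-M(\mu\odot p_t),\qquad R(T)=\sum_{t\le T}r_t .$$

### 3.1 SWF Families

The assumptions hold with $L=1$ for Kolm, egalitarian and normalized weighted utilitarian welfare, and with $L=\sum_iw_i$ for Gini welfare (PFS, Proposition 3.1 and its proof).

They also hold for the weighted power mean with power $\gamma<0$ and positive weights, with $L=(\min_iw_i)^{1/\gamma}$. Indeed $\partial_iM=\pi_iM/v_i$, where the numbers $\pi_i=w_i(v_i/M)^\gamma$ sum to one, and $\pi_i\le1$ gives $M/v_i\le w_i^{1/\gamma}$. Power means with $0\le\gamma<1$ generally violate (A3) near the boundary, and we make no claim for them.

## 4 Confidence Sequences Using the Resource Constraint

A union bound over individuals would cost a factor $\sqrt{\log n}$. We avoid it because only $kT$ resources are handed out in total. Fix $T$ and $\delta\in(0,1)$, and for $y>0$ let
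$$\psi(y)=\sqrt{\frac{\max\{1,\log(20kT/(\delta y))\}}{y}}.$$
This function is continuous and strictly decreasing. For $c\ge1$ we have $1+\log c\le4c^{1/9}$, and so
$$\psi(y/c)\le\sqrt{c(1+\log c)}\,\psi(y)\le2c^{5/9}\psi(y).\tag{3}$$

Call $E_{t,i}=\sum_{\tau<t}p_{\tau,i}$ the *exposure* of individual $i$. For each $i$, split the rounds into consecutive blocks of levels $\ell=0,1,\dots$. The block of level $\ell$ closes as soon as the exposure gained within it reaches $2^\ell$. Blocks that close by round $T$ have $2^\ell\le T$.

When a block closes, let $\hat\mu$ be the mean of the utilities of $i$ observed in it, clipped to $[a_i,a_i+1]$. If there were none, let $\hat\mu=a_i$. Put
$$\rho_\ell=\sqrt{6\cdot2^{-\ell}\log\frac{4kT}{\delta2^\ell}}.$$

The interval of individual $i$ starts as $[a_i,a_i+1]$. When a block closes, we clip both numbers $\hat\mu\pm\rho_\ell$ into the current interval and take the results as its new endpoints. This gives the intersection of the two intervals if they meet, and the nearest old endpoint otherwise.

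Let $B_t=[\mu_t^\downarrow,\mu_t^\uparrow]$ be the resulting box at the start of round $t$, and let $d_t=\mu_t^\uparrow-\mu_t^\downarrow$. The boxes are always nonempty and nested.

**Theorem 4.1 (Nested boxes).** *The following hold for every allocation rule.*

1. *For all $i$ and $t\le T+1$, $d_{t,i}\le11\,\psi(1+E_{t,i})$.*
2. *Let $\theta$ be the coordinatewise projection of $\mu$ onto $B_{T+1}$, and let $D=\|\theta-\mu\|_\infty$. Then $\mathbb P(D>0)\le\delta$ and $\mathbb E D\le2/\sqrt T$.*

The proof is in Appendix A.1. As in PFS, define
$$W_t^\downarrow=\max_{p\in\mathcal P_k}M(\mu_t^\downarrow\odot p),\qquad W_t^\uparrow=\max_{p\in\mathcal P_k}M(\mu_t^\uparrow\odot p).$$
When $D=0$, monotonicity gives $W_t^\downarrow\le W^*\le W_t^\uparrow$ for all $t\le T$.

## 5 Online SWF Maximization

### 5.1 Algorithm Using Averaged Optimism

Define the *slack* $\sigma(p)=k-\|p\|_1$, and let $\mathcal Q=\{p\in[0,1]^n:\sigma(p)\ge0\}$. To *play* $p\in\mathcal Q$ means to raise its coordinates by a fixed rule until it lies in $\mathcal P_k$, and to use the result. This can only increase welfare and exposure.

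The algorithm uses the concave program
$$\operatorname{Opt}(u,\epsilon)\in\arg\max_{q\in\mathcal Q}\ \big\{M(u\odot q)+L\epsilon\log\sigma(q)\big\},$$
where $\log0=-\infty$. A maximizer exists and has positive slack. We take the one of least Euclidean norm.

**Algorithm 1 (SWF-Anchor).** The inputs are $T$ and $\delta$. The boxes are updated after every round, and the algorithm stops after round $T$.

Set the *anchor* $b=\operatorname{Opt}(\mu_1^\uparrow,1)$. For phases $j=1,2,\dots$:

1. Put $\epsilon=\epsilon_j=2^{-j}$ and $H=H_j=\lceil h_j\rceil$, where $\psi(h_j)=\epsilon/400$. Put $\omega_s=(s/H)^{2/3}$ and $\kappa_s=\omega_s-\omega_{s-1}$.
2. Play $b$ for $H$ rounds.
3. For steps $s=1,\dots,H$, let $\mu^\downarrow_{(s)},\mu^\uparrow_{(s)},d_{(s)}$ describe the box at the start of the step, and do the following.
   - *Proposal.* Set $q_s=\operatorname{Opt}(\mu^\uparrow_{(s)},\epsilon)$.
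   - *Correction.* Set $z_{s,i}=q_{s,i}\,d_{(s),i}/\mu^\uparrow_{(s),i}$, with $0/0=0$.
   - *Averaging.* Set
   $$x_s=z_s+\sum_{r\le s}\kappa_{s-r+1}(q_r+z_r),\qquad e_s=\|z_s\|_1+\sum_{r\le s}\kappa_{s-r+1}\|z_r\|_1 .$$
   - *Allocation.* For $m_s=6+\lfloor e_s/\sigma(b)\rfloor$ rounds, play
   $$\tilde p_s=\min\Big\{\mathbf 1,\ \Big(1-\frac{\omega_s}{m_s}\Big)b+\frac{x_s}{m_s}\Big\}.$$
4. Replace $b$ by $\bar q=\frac1H\sum_{s\le H}q_s$.

We explain the role of each part.

**Proposal.** The barrier makes the anchor leave, up to a constant factor, at least as much budget unused as any nearly optimal allocation. This spare budget pays for the corrections.

**Correction.** Let $v_s=\mu^\uparrow_{(s)}\odot q_s$ be the utility vector that the proposal promises. We have $0\le z_s\le q_s$ and $\mu^\uparrow_{(s)}\odot z_s=d_{(s)}\odot q_s$. Hence
$$\mu^\downarrow_{(s)}\odot(q_s+z_s)=v_s-d_{(s)}\odot z_s.\tag{4}$$
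After the correction, the shortfall is proportional to $z_s$, and the same step gives exposure at least $z_s$.

**Averaging.** The weights favor recent proposals, so newly proposed individuals are observed sooner than under a uniform average. This makes the error integral in Lemma A.3 converge, which avoids a factor $\log T$.

### 5.2 Results Using Concavity and Lipschitz Continuity

Throughout, $C$ denotes a universal constant.

**Theorem 5.1 (Upper bound).** *Assume (A1)–(A3). Algorithm 1 plays only feasible allocations. With probability at least $1-\delta$, for all $t\le T$,*
$$r_t\le CL\psi(t),\qquad W_t^\downarrow\le W^*\le W_t^\uparrow\le W_t^\downarrow+CL\psi(t),$$
*and*
$$R(T)\le CL\sqrt{T\log(2k/\delta)}.$$
*With input $\delta=1/2$, it satisfies $\mathbb E R(T)\le CL\sqrt{T\log(2k)}$.*

The proof is in Appendix A.2. Bound (1) is uniform in $T$ and is stated without a range for the means. The next result, proved in Appendix A.3, covers that setting.

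**Corollary 5.2.** *There is an algorithm that does not know $T$ and satisfies, with probability at least $1-\delta$ and for all $T\ge1$,*
$$R(T)\le CL\sqrt{T\big(\log(2k/\delta)+\log\log(3T)\big)}.$$
*If no range for the means is known, the same holds with the additional term $L\|\mu\|_\infty\lceil n/k\rceil\lceil8\log(4n/\delta)\rceil$.*

The additional term is the cost of initialization. Some dependence on $\|\mu\|_\infty$ is unavoidable, since the loss of the first round already scales with it. Bound (1) does not display this dependence.

**Theorem 5.3 (Lower bound).** *Let $k<n$, $N=\min\{n,2k\}$ and $M(v)=L\min_{i\le N}v_i$. For every $T\ge1$, every $0<\delta\le10^{-4}$ and every algorithm, there are Bernoulli utilities with means in $[3/8,5/8]$ such that*
$$\mathbb P\Big(R(T)>\frac L{2000}\min\Big\{(1-k/n)T,\ \sqrt{T\log(k/\delta)}\Big\}\Big)>\delta.$$

The proof is in Appendix A.4. Define
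$$\mathcal R^*=\sup_M\ \inf_{\text{algorithms}}\ \sup_{\mathcal D}\ \mathbb E R(T),$$
where $M$ satisfies (A1)–(A3) and the utilities are 1-sub-Gaussian with means in $[0,1]$. Define $\mathcal R^*_\delta$ in the same way with the $(1-\delta)$-quantile of $R(T)$ in place of its expectation.

**Corollary 5.4 (Minimax regret).** *For all $1\le k\le n$, $T\ge1$ and $0<\delta\le10^{-4}$, up to universal constants,*
$$\mathcal R^*\asymp L\min\Big\{\Big(1-\frac kn\Big)T,\sqrt{T\log(2k)}\Big\},\qquad \mathcal R_\delta^*\asymp L\min\Big\{\Big(1-\frac kn\Big)T,\sqrt{T\log(k/\delta)}\Big\}.$$

*Proof.* Since $W^*\le M(\mu)$, the uniform allocation $(k/n)\mathbf 1$ loses at most $L(1-k/n)$ per round. Together with Theorem 5.1, this gives the upper bounds. Theorem 5.3 gives the lower bounds. For the expectation, apply it with $\delta=10^{-4}$ and use $R(T)\ge0$. ∎

SWF-UCB first serves everyone once and then plays a maximizer of $M(U_t\odot p)$, where $U_t$ is a vector of upper confidence indices. As stated, it does not guarantee the optimal rate.

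**Proposition 5.5.** *Let $n=2k$ and $T\ge\max\{k,4\}$. Consider SWF-UCB with any index that exceeds the empirical mean by at least $m^{-1/2}$ after $m$ observations. There are an SWF with $L=2$, utilities in $[1/2,1]$ and a choice among the maximizers for which $R(T)\ge\sqrt{kT}/4$.*

The proof is in Appendix A.5.

## 6 Discussion

**Dependence on the number of resources.** PFS hypothesize that regret is largest at intermediate $k$. Corollary 5.4 confirms this for large $n$ and $T$. The minimax regret has order $L\sqrt T$ at $k=1$, has order $L\sqrt{T\log n}$ at $k=n/2$, and vanishes at $k=n$. The order begins to fall only when $1-k/n$ drops below about $\sqrt{\log(n)/T}$.

**Role of concavity.** In PFS, concavity makes the optimization tractable. It also matters statistically. The function $M(v)=\max_iv_i$ satisfies (A1) and (A3) with $L=1$. For $k=1$ its regret is at least that of an $n$-armed bandit, which is $\Omega(\sqrt{nT})$ for $T\ge n\ge2$ (Auer et al., 2002).

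**Future work.** Our constants are large and have not been optimized, and we report no experiments. It would be useful to find a practical algorithm with the same rate. Particular SWFs can be easier than the worst case, and their individual rates are not determined here.

## Impact Statement

This work is theoretical. Its guarantees concern expected utilities under a given SWF. They do not ensure fair realized outcomes, and they do not say which SWF should be used.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

*Part 1.* If no block of $i$ has closed, then $E_{t,i}<1$ and $d_{t,i}=1\le11\psi(2)$, so the claim holds.

Otherwise let $\ell$ be the last closed level. A closed block of level $h$ has exposure below $2^h+1$, and the open block has exposure below $2^{\ell+1}$. Thus
$$1+E_{t,i}\le4\cdot2^\ell+\ell+1\le5\cdot2^\ell.$$
Clipping does not increase distances, so
$$d_{t,i}^2\le4\rho_\ell^2\le120\,\psi(5\cdot2^\ell)^2\le120\,\psi(1+E_{t,i})^2.$$

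*Part 2.* Fix $i$ and $\ell$, and condition on the history at the time this block opens. Let $X_t=\mathbf 1\{i\in S_t\}$ and $0<x\le1$. Sub-Gaussianity gives
$$\mathbb E\big[e^{xX_t(u_{t,i}-\mu_i-x)}\mid\text{past}\big]\le1-p_{t,i}+p_{t,i}e^{-x^2/2}\le e^{-p_{t,i}x^2/3}.$$
Hence, with sums over the rounds of the block so far,
$$\exp\Big(x\sum X_t(u_{t,i}-\mu_i-x)+\frac{x^2}3\sum p_{t,i}\Big)$$
is a nonnegative supermartingale starting at 1.

If the block closes with $\hat\mu\ge\mu_i+x$, then the first sum is nonnegative (it is zero if nothing was observed) and the second is at least $2^\ell$. The maximal inequality, and the symmetric argument for the lower tail, give
$$\mathbb P\big(\text{the block closes with }|\hat\mu-\mu_i|\ge x\ \big|\ \text{history at opening}\big)\le2e^{-2^\ell x^2/3}.\tag{5}$$
This also holds for $x>1$, because $|\hat\mu-\mu_i|\le1$.

Suppose an interval $I$ is updated using $I'=[\hat\mu-\rho_\ell,\hat\mu+\rho_\ell]$. The distance from $\mu_i$ to the new interval is at most $\max\{\operatorname{dist}(\mu_i,I),\operatorname{dist}(\mu_i,I')\}$. If $I$ and $I'$ meet, this is an equality. If not, the new interval is a single point lying between them, and one of $I,I'$ is at least as far from $\mu_i$ as that point.

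Consequently, $D>x\ge0$ requires a closed block with $|\hat\mu-\mu_i|>\rho_\ell+x$. Level 0 is excluded because $\rho_0>1$.

A block of level $\ell\ge1$ opens only after its individual has gained exposure $2^{\ell-1}$. Total exposure is $kT$, so at most $2kT/2^\ell$ such blocks open. Summing (5) over the opened blocks gives
$$\mathbb P(D>x)\le\sum_{\ell:\,2\le2^\ell\le T}\frac{4kT}{2^\ell}\Big(\frac{\delta2^\ell}{4kT}\Big)^2e^{-2^\ell x^2/3}=\frac{\delta^2}{4kT}\sum_{\ell:\,2\le2^\ell\le T}2^\ell e^{-2^\ell x^2/3}.$$
At $x=0$ this is at most $\delta$. Integrating over $x\ge0$ gives
$$\mathbb ED\le\frac1{4T}\cdot\frac{\sqrt{3\pi}}2\sum_{\ell:\,2\le 2^\ell\le T}2^{\ell/2}\le\frac2{\sqrt T}.\qquad∎$$

### A.2 Proof of Theorem 5.1

Dividing $M$ by $L$, we assume $L=1$. The weights $\kappa_s$ are nonnegative and nonincreasing, and $\sum_{r\le s}\kappa_r=\omega_s\le1$.

**Lemma A.1 (Feasibility).** *We have $x_s\le3\cdot\mathbf 1$ and $\tilde p_s\in\mathcal Q$. Step $s$ gives individual $i$ exposure at least $x_{s,i}$.*

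*Proof.* The first claim follows from $z_r\le q_r\le\mathbf 1$. Every anchor is an average of vectors with positive slack, so $\sigma(b)>0$. Since $\|x_s\|_1\le\omega_sk+e_s$ and $m_s-\omega_s\ge e_s/\sigma(b)$,
$$\|\tilde p_s\|_1\le k-\frac{(m_s-\omega_s)\sigma(b)-e_s}{m_s}\le k.$$
Finally, $x_s/m_s\le\mathbf 1$ implies $m_s\tilde p_s\ge x_s$. ∎

The next part of the proof is deterministic. Fix any outcome of the $T$ rounds, and let $\theta$ be as in Theorem 4.1. It lies in every box, whether or not $\mu$ does.

For the analysis only, let the algorithm continue forever with $B_t=\{\theta\}$ for $t>T+1$. Its choices depend only on the boxes seen so far, so the first $T$ allocations are unchanged. Every phase is now completed, and the width bound of Theorem 4.1 holds at all times. Write
$$F(p)=M(\theta\odot p),\qquad F^*=\max_{\mathcal Q}F=\max_{\mathcal P_k}F,\qquad G_\epsilon(p)=F(p)+\epsilon\log\sigma(p).$$
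Call $b\in\mathcal Q$ an *$\epsilon$-anchor* if
$$F(b)\ge F^*-2\epsilon\qquad\text{and}\qquad G_\epsilon(b)\ge\max_{\mathcal Q}G_\epsilon-\epsilon.$$

**Lemma A.2 (Optimism).** *Let $u\ge\theta$, $q=\operatorname{Opt}(u,\epsilon)$ and $v=u\odot q$. Then*
$$M(v)+\epsilon\log\sigma(q)\ge\max_{\mathcal Q}G_\epsilon,\qquad M(v)\ge\max_{p\in\mathcal Q}M(u\odot p)-\epsilon\ge F^*-\epsilon.$$

*Proof.* The first inequality follows from (A1). For the second, compare $q$ with $(1-\alpha)q+\alpha p$, whose slack is at least $(1-\alpha)\sigma(q)$. Optimality of $q$ and concavity give
$$\alpha\big(M(u\odot p)-M(v)\big)+\epsilon\log(1-\alpha)\le0.$$
Divide by $\alpha$ and let $\alpha\downarrow0$. ∎

**Lemma A.3 (Coordinatewise errors).** *In every phase, and for every $s\le H$,*
$$\text{(a)}\ \ \sum_{r\le s}\kappa_{s-r+1}\,d_{(r)}\odot z_r\le\epsilon\mathbf 1,\qquad\qquad\text{(b)}\ \ \frac1H\sum_{r\le H}d_{(r)}\odot q_r\le\epsilon\mathbf 1.$$
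*Moreover, (c) if $b_i>1/2$, then $d_{(s),i}\le\epsilon$.*

*Proof.* Fix an individual and drop its index. Put $\eta=\epsilon/18$, and let $E_{(s)}$ be the exposure at the start of step $s$. Theorem 4.1, inequality (3) and $\psi(H)\le\epsilon/400$ give
$$d_{(s)}\le11\psi(y)\le\eta\,(H/y)^{5/9}\qquad\text{whenever }0<y\le\min\{H,1+E_{(s)}\}.\tag{6}$$
Part (c) follows with $y=H/2$, since the anchor was played for $H$ rounds.

Define
$$Z_s=\sum_{r\le s}z_r,\qquad Q_s=\sum_{r\le s}q_r,\qquad Y_s=\sum_{h\le s}\sum_{r\le h}\kappa_{h-r+1}q_r=\sum_{r\le s}\omega_{s-r+1}q_r.$$
All three sequences start at 0 and have increments in $[0,1]$. Lemma A.1 gives $E_{(s)}\ge\max\{Z_{s-1},Y_{s-1}\}$. So (6) applies with $y=Z_s$ and with $y=Y_s$, whenever these are positive. Terms with $z_r=0$ in (a), or $q_r=0$ in (b), vanish and are omitted below.

*(a)* For $1\le h\le s$,
$$\sum_{r=s-h+1}^sz_rd_{(r)}\le\eta H^{5/9}\int_{Z_{s-h}}^{Z_s}y^{-5/9}\,dy\le\eta H^{5/9}\int_0^hy^{-5/9}\,dy.$$
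Since $\kappa_h$ is nonnegative and nonincreasing, summation by parts yields
$$\sum_{h=1}^s\kappa_h\,z_{s-h+1}d_{(s-h+1)}\le\eta H^{5/9}\sum_{h=1}^s\kappa_h\int_{h-1}^hy^{-5/9}\,dy.$$
Also $\kappa_h\le H^{-2/3}h^{-1/3}$, because $(h-1)^{2/3}\ge(h-1)h^{-1/3}$. The right side is therefore at most
$$\eta H^{-1/9}\int_0^Hy^{-8/9}\,dy=9\eta\le\epsilon.$$

*(b)* Since $s-r+1\ge Q_s-Q_{r-1}$,
$$Y_s\ge H^{-2/3}\sum_{r\le s}q_r(Q_s-Q_{r-1})^{2/3}\ge H^{-2/3}\int_0^{Q_s}(Q_s-y)^{2/3}\,dy=\tfrac35H^{-2/3}Q_s^{5/3}.$$
Using (6) with $y=Y_s$, and $(5/3)^{5/9}\le4/3$, we get $d_{(s)}\le\frac43\eta\,(Q_s/H)^{-25/27}$. Hence
$$\frac1H\sum_{s\le H}q_sd_{(s)}\le\frac43\eta\int_0^1y^{-25/27}\,dy=18\eta=\epsilon.\qquad∎$$

**Lemma A.4 (One phase).** *Suppose a phase with accuracy $\epsilon$ starts from a $2\epsilon$-anchor $b$. Then:*

1. *every allocation $p$ played in the phase has $F(p)\ge F^*-5\epsilon$;*
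2. *the output $\bar q$ is an $\epsilon$-anchor;*
3. *the phase lasts at most $32H$ rounds.*

*Proof. Part 1.* The anchor has $F(b)\ge F^*-4\epsilon$. For step $s$, consider
$$c=\Big(1-\frac{\omega_s}{m_s}\Big)\theta\odot b+\frac1{m_s}\sum_{r\le s}\kappa_{s-r+1}v_r.$$
This is a convex combination, so concavity and Lemma A.2 give $M(c)\ge F^*-4\epsilon$. By (2), it suffices to show that $\theta_i\tilde p_{s,i}\ge c_i-\epsilon$ for every $i$.

If $b_i\le1/2$, coordinate $i$ is not clipped, because $x_{s,i}/m_s\le1/2$. By (4) and Lemma A.3(a),
$$\theta_i\tilde p_{s,i}\ge c_i-\frac1{m_s}\sum_{r\le s}\kappa_{s-r+1}d_{(r),i}z_{r,i}\ge c_i-\epsilon.$$

If $b_i>1/2$, we use
$$\tilde p_{s,i}\ge\Big(1-\frac{\omega_s}{m_s}\Big)b_i+\frac1{m_s}\sum_{r\le s}\kappa_{s-r+1}q_{r,i},$$
which holds despite clipping because the right side is at most 1. Lemma A.3(c) gives $\theta_iq_{r,i}\ge v_{r,i}-\epsilon$, and the claim follows.

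*Part 2.* Lemma A.3(b) gives $\theta\odot\bar q\ge\frac1H\sum_sv_s-\epsilon\mathbf 1$. By (2) and concavity,
$$F(\bar q)\ge\frac1H\sum_sM(v_s)-\epsilon,\qquad\log\sigma(\bar q)\ge\frac1H\sum_s\log\sigma(q_s).$$
The two inequalities of Lemma A.2 now give the two anchor conditions.

*Part 3.* Let $\bar z=\frac1H\sum_sz_s$ and $p'=\bar q-\bar z$. Then $p'\in\mathcal Q$ and $\sigma(p')>\|\bar z\|_1$.

Since $\theta\odot z_s\le d_{(s)}\odot q_s$, Lemma A.3(b) gives $\theta\odot\bar z\le\epsilon\mathbf 1$. Thus
$$F(p')\ge F(\bar q)-\epsilon\ge F^*-3\epsilon\ge F(b)-3\epsilon.$$
On the other hand, $G_{2\epsilon}(b)\ge G_{2\epsilon}(p')-2\epsilon$. Together these give $2\epsilon\log(\sigma(p')/\sigma(b))\le5\epsilon$, and so
$$\|\bar z\|_1\le e^{5/2}\sigma(b).$$
Finally, $\sum_se_s\le2H\|\bar z\|_1$. The phase therefore has $H+\sum_sm_s\le7H+2e^{5/2}H\le32H$ rounds. ∎

*Completing the proof.* The initial box has width 1, so Lemma A.2 and (2) show that the first $b$ is a 1-anchor. By induction, Lemma A.4 applies to every phase.

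We have $h_j\ge1$ because $\psi(1)\ge1$. The first inequality in (3) gives $\psi(y/2)\le2\psi(y)$, so $h_{j-1}\le h_j/2$. If round $t$ lies in phase $j$, it follows that $t\le32\sum_{j'\le j}H_{j'}\le128h_j$. Using (3) again,
$$\epsilon_j=400\,\psi(h_j)\le400\,\psi(t/128)\le11000\,\psi(t).\tag{7}$$

For every $p\in\mathcal Q$ we have $|M(\mu\odot p)-F(p)|\le D$. Therefore, on every outcome,
$$r_t\le55000\,\psi(t)+2D.$$
By (3),
$$\sum_{t\le T}\psi(t)\le2\psi(T)\sum_{t\le T}(T/t)^{5/9}\le\tfrac92\sqrt{T\log(20k/\delta)}.$$
Hence $R(T)\le C\sqrt{T\log(2k/\delta)}+2TD$. Part 2 of Theorem 4.1 now gives the loss and regret bounds, both with high probability and in expectation.

It remains to bound $W_t^\uparrow-W_t^\downarrow$. In phase 1 it is at most 1. For $t$ in phase $j\ge2$, let $v_s$, $\bar q$ and $H$ refer to phase $j-1$. Nestedness and Lemma A.2 give $W_t^\uparrow\le M(v_s)+\epsilon_{j-1}$ for every $s$. Nestedness and Lemma A.3(b) give
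$$W_t^\downarrow\ge M(\mu_t^\downarrow\odot\bar q)\ge\frac1H\sum_sM(v_s)-\epsilon_{j-1}.$$
In both cases the width is at most $4\epsilon_j$, and (7) finishes the proof. ∎

### A.3 Proof of Corollary 5.2

Restart Algorithm 1 in epochs $\ell=0,1,\dots$, with horizon $2^\ell$ and failure probability $\delta/((\ell+1)(\ell+2))$. These probabilities sum to $\delta$. Round $T$ lies in an epoch $\ell\le\log_2T$, and losses are nonnegative. If no epoch fails, then
$$R(T)\le CL\sum_{\ell\le\log_2T}\sqrt{2^\ell\log\big(2k(\ell+2)^2/\delta\big)},$$
which gives the first claim.

If no range is known, first serve everyone $m=\lceil8\log(4n/\delta)\rceil$ times. This takes at most $m\lceil n/k\rceil$ rounds, each with loss at most $L\|\mu\|_\infty$. Let $\hat\mu_i$ be the mean of the first $m$ observations of $i$. With probability at least $1-2ne^{-m/8}\ge1-\delta/2$, every $\hat\mu_i$ is within $1/2$ of $\mu_i$. In that case $\mu_i\in[a_i,a_i+1]$ for $a_i=\max\{0,\hat\mu_i-1/2\}$. Apply the first claim with $\delta/2$ to the remaining rounds. ∎

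### A.4 Proof of Theorem 5.3

Take $L=1$. Put
$$J=\lfloor N/2\rfloor,\qquad g=1-\frac kN,\qquad\Delta=\min\Big\{\frac g4,\ \frac1{50}\sqrt{\frac{\log(k/\delta)}T}\Big\},\qquad\mu_\pm=\frac12\pm\Delta.$$
Then $J\ge k/2$, $N\le3J$, $\frac12(1-k/n)\le g\le\frac12$ and $\Delta\le1/8$. It suffices to find an instance with $\mathbb P(R(T)>T\Delta/40)>\delta$.

*The prior.* Split the first $2J$ individuals into pairs. In each pair, an independent fair sign selects one member to be *low*, with mean $\mu_-$. Everyone else has mean $\mu_+$. Given the signs, all utilities are independent Bernoulli variables.

Let $V=k/\sum_{i\le N}\mu_i^{-1}$, which does not depend on the signs. It satisfies $\mu_-/2\le V\le(1-g)\mu_+$. Since $g\ge4\Delta$, we get $V\le\mu_-$. So the allocation with $p_i^\circ=V/\mu_i$ for $i\le N$, and zero elsewhere, is feasible. Thus $W^*\ge V$. Also
$$\frac V{\mu_-}-\frac V{\mu_+}=\frac{2\Delta V}{\mu_-\mu_+}\ge\Delta.\tag{8}$$

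*Small regret identifies many signs without error.* Let $\bar p=\frac1T\sum_tp_t$ and
$$S=\{i\le2J:\ \bar p_i<V/\mu_++\Delta/2\}.$$
Suppose $R(T)\le T\Delta/40$. Concavity gives $\mu_i\bar p_i\ge V-\Delta/40$, and hence $\bar p_i\ge p_i^\circ-\Delta/15$, for all $i\le N$. By (8), $S$ contains no low individual.

Since $\sum_{i\le N}(\bar p_i-p_i^\circ)\le0$, the positive parts of these differences sum to at most $N\Delta/15$. So at most $2N/15\le J/2$ individuals $i\le N$ have $\bar p_i\ge p_i^\circ+\Delta/2$. Thus $R(T)\le T\Delta/40$ implies the event
$$\mathcal G=\{|S|\ge J/2\text{ and }S\text{ contains no low individual}\}.$$

*The event $\mathcal G$ fails with probability above $\delta$.* Condition on the full $T\times n$ table of utilities and on the learner's internal randomness. These determine $S$, and the signs remain conditionally independent. The posterior log-odds of the sign of pair $j$ are
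$$\Lambda_j=2\lambda\sum_{t\le T}(u_{t,2j-1}-u_{t,2j}),\qquad\lambda=\log(\mu_+/\mu_-)\le5\Delta.$$
Given only the sign, $\Lambda_j$ has mean $\pm4T\Delta\lambda$ and variance at most $2T\lambda^2$. With $x=\Delta\sqrt T$, we get
$$\mathbb E|\Lambda_j|\le m:=20x^2+8x.$$

By Markov's inequality, $\sum_j|\Lambda_j|\le2Jm$ with probability at least $1/2$. For such a table, at most $J/4$ pairs have $|\Lambda_j|>8m$.

If $|S|<J/2$, or if $S$ contains a whole pair, then $\mathcal G$ fails. Otherwise $S$ meets at least $J/4$ distinct pairs with $|\Lambda_j|\le8m$. In each of them, independently, the member of $S$ is low with posterior probability at least $e^{-8m}/2$. Therefore
$$\mathbb P(\mathcal G^c)\ge\tfrac12\Big(1-\exp\big(-Je^{-8m}/8\big)\Big).$$

Using $64x\le1+1024x^2$, we have $8m\le1+1200x^2\le1+\frac12\log(k/\delta)$. Hence
$$\frac{Je^{-8m}}8\ge\frac k{16e}\sqrt{\frac\delta k}\ge\frac{\sqrt\delta}{44}.$$
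For $\delta\le10^{-4}$ this gives $\mathbb P(\mathcal G^c)\ge\sqrt\delta/90>\delta$. So $\mathbb P(R(T)>T\Delta/40)>\delta$ under the prior, and hence for some fixed choice of signs. ∎

### A.5 Proof of Proposition 5.5

Let
$$M(v)=\min\Big\{1,\ \min_{j\le k}(v_{2j-1}+v_{2j})\Big\},\qquad\Delta=\tfrac12\sqrt{k/T}.$$
This SWF satisfies (A1)–(A3) with $L=2$. Give even individuals the constant utility 1 and odd individuals the constant utility $1-\Delta$. Serving all even individuals shows that $W^*=1$.

After the two initialization rounds, cycle through $j=1,\dots,k$. On turn $j$, serve individual $2j-1$ together with the even members of all other pairs.

An odd individual is observed at most $1+\lceil T/k\rceil\le4T/k=\Delta^{-2}$ times, so every index stays at least 1. Each of these allocations therefore has optimistic welfare 1, which is the largest value of $M$, and is a valid choice for SWF-UCB. Its true welfare is $1-\Delta$. Hence $R(T)\ge(T-2)\Delta\ge\sqrt{kT}/4$. ∎
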